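# The Hierarchical Bayesian Learning Automaton: Exact Thompson Sampling over a *Large* Number of Actions in Constant Amortized Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—In every iteration, the Bayesian Learning Automaton (BLA), also known as Thompson sampling, draws one sample from the posterior of each of its $R$ actions and chooses the largest. Thus $T$ iterations take time of order $RT$. Yazidi, Zhang, Jiao and Oommen introduced a hierarchical pursuit scheme for large $R$ and asked for a hierarchical BLA. For binary responses and uniform priors, we give one whose actions have *exactly* the law of the flat BLA, and whose expected running time is $O(R+T)$ whatever the responses. Time is counted in the standard real-number model of random variate generation. The hierarchy reorganizes itself as the posteriors change, and is not a fixed tree of two-action automata. We also treat arbitrary independent continuous distributions, given as black boxes through their distribution and quantile functions. Over $T\ge R$ iterations, exact simulation then takes $O(\log^4R)$ expected time and $O(\log R/\log\log R)$ expected function evaluations per iteration. We prove that the latter bound is optimal.**

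**Keywords:** *Learning Automata (LA), Bayesian LA, Thompson sampling, Hierarchical LA, Exact simulation.*

## I. Introduction

A Learning Automaton (LA) repeatedly chooses one of $R$ actions and receives a reward or a penalty. When $R$ is large, both the number of iterations and the work per iteration matter. This paper shows that, for one of the best learning rules known, the amortized work per iteration need not depend on $R$.

**Hierarchical LA:** The Hierarchical Continuous Pursuit Automaton of Yazidi *et al.* [1] places the actions at the leaves of a binary tree of two-action pursuit automata, so that an iteration visits only $\log_2R$ nodes. Its authors note that the cost of flat schemes limited the size of their experiments, and they leave the cascading of Bayesian LA as an open question.

**Bayesian LA:** The BLA [2] is Thompson's rule [3]. An action with $a-1$ rewards and $b-1$ penalties has *type* $(a,b)$ and posterior $\mathrm{Beta}(a,b)$. The BLA draws independently from all the posteriors and chooses the action with the largest draw. In stationary Environments, its regret is asymptotically optimal [4] and is $O(\sqrt{RT\ln T})$ in the worst case [5].

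**Other related Research Directions:** The savings that we know of for Thompson sampling change the rule. One can sample only a fraction of the posteriors [6], run a separate sampler at each node of a tree [7], or use approximate inner-product search in linear models [8]. Such changes need a new analysis and can be harmful. For example, Gore and Kalyanakrishnan [9] show that asynchronously updated local indices cannot give polylogarithmic regret on all instances.

Exact fast sampling is well understood when each action is chosen with probability proportional to its own weight [10, 11]. This covers EXP3, which can be run in constant time per iteration [12]. We know of no earlier exact implementation of the BLA with a sublinear cost per iteration on all histories.

We use several known devices. The top-down generation of a random maximum appears in A* sampling [13] and lazy Gumbel sampling [14]. We also use Poisson thinning [15], a simple Bernoulli factory [16], and the guide and alias tables described in [17].

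### A. Problem Statement: The BLA when R is large

We seek a scheme whose action, given the past, has the same conditional law as that of the BLA. There are three obstacles.

1. The actions have no weights of their own. If three actions have types $(1,1)$, $(1,2)$ and $(a,1)$, the odds of the first against the second are
$$\int_0^1(2x-x^2)x^a\,dx\Big/\int_0^12(1-x)x^{a+1}\,dx=\frac{a+4}{2}.$$
Rewarding one action thus changes the odds between others. Two-action automata that are updated only along the chosen path cannot reproduce this.
2. No action can be discarded, however small its probability.
3. A posterior changes in every iteration, so a constant cost rules out even one search-tree update per iteration.

We use the usual model of random variate generation [17]. Real arithmetic, comparison, truncation, $\exp$, $\ln$, memory access and drawing a uniform variate each take unit time. We need two standard facts about this model [17]:

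- A $\mathrm{Beta}(a,b)$ variate can be drawn in $O(1)$ expected time, uniformly in $a,b\ge1$.
- An alias table for a distribution on $s$ points is built in $O(s)$ time and sampled in $O(1)$ time.

### B. Contributions of the Paper

1. We construct a hierarchy that samples the largest of many independent continuous random variables while their distributions change (Theorem 1).
2. We obtain the Hierarchical BLA (HBLA), which runs $T$ iterations of the BLA exactly in $O(R+T)$ expected time (Theorem 4). This is optimal for $T\ge R$. It needs no Beta distribution or quantile function.
3. For black-box continuous distributions and $T\ge R$, we show that $\Theta(\log R/\log\log R)$ evaluations per iteration are necessary and sufficient (Theorems 5 and 6).

### C. Organization of the Paper

Section II describes the HBLA, and Section III proves its exactness and running time. Section IV treats arbitrary distributions, and Section V concludes.

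## II. The HBLA

### A. Rationale for Our Solution

Let action $i$ have the continuous distribution function $F_i$. Put $S_i=1-F_i$ and $H_i=-\ln F_i$, so that $S_i\le H_i$. For a number $\kappa$ with $F_i(\kappa)>0$, consider two independent objects:

- The *upper process* is a Poisson process on $(\kappa,\infty)$ whose mean number of points above $x$ is $H_i(x)$.
- The *lower draw* is a sample from $F_i$ conditioned on $(-\infty,\kappa]$.

The largest of all these values has distribution $F_i$. Indeed, it is at most $x$ with probability $e^{-H_i(x)}$ if $x\ge\kappa$, and with probability $F_i(\kappa)\cdot F_i(x)/F_i(\kappa)$ if $x<\kappa$.

Independent Poisson processes can be superposed. We may therefore generate the points of all the actions together, roughly from the top down, and stop when nothing that remains can win. This only requires upper bounds on the tails that are accurate to a constant factor, and such bounds seldom need revision.

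### B. Construction of the Hierarchy

Fix integers $n,\beta\ge2$, and let $L=\lceil\log_\beta n\rceil$. Put
$$y_0=0,\qquad y_k=\beta^{k-1-L}\quad(1\le k\le2L+1),\qquad w_k=y_{k+1}-y_k.$$
Then $y_1\le1/n$, $y_{L+1}=1$ and $y_{2L+1}\ge n$. The hierarchy has four levels.

1. **Actions.** Each action occupies one seat of one bundle.
2. **Bundles.** There are at most $n$ bundles. A bundle has $m\ge1$ seats, some possibly vacant, and an index $\ell\in[L+1,2L+1]$. Its *mass* is $Y=y_\ell\ge1$. It has *keys* $q_0\ge\dots\ge q_\ell$, and its *floor* is $\kappa=q_\ell$. It provides two kinds of randomized routine:
   - *Probe $k$*, for $0\le k<\ell$, returns nothing, or an action together with a value at most $q_k$. If each probe $k$ is called an independent $\mathrm{Poisson}(w_k)$ number of times, the outputs must form independent upper processes for the bundle's actions.
   - *Open* returns independent lower draws for the bundle's actions.
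3. **Blocks.** *Class* $k$ consists of the bundles with $\ell>k$, ranked by decreasing $q_k$. Block $(k,r)$ holds those with ranks in $[2^r,2^{r+1})$. Its key is the largest $q_k$ in it, and its length is $w_k$ times its number of bundles.
4. **Root.** The $P=O(\log^2n)$ nonempty blocks are laid end to end on $[0,\infty)$ in decreasing order of key. A guide table records the block containing each multiple of $1/P$ in $[0,P)$, or that there is none. The root also lists the bundles in decreasing order of floor.

**Procedure Select.** Set $X=-\infty$, and let $z$ be a unit exponential variate. Repeat the following steps.

1. Let $q$ be the key of the block containing $z$, and let $\kappa$ be the largest floor of an unopened bundle. Either is $-\infty$ if it does not exist.
2. If $\max(q,\kappa)\le X$, return $X$ and its action.
3. If $\kappa\ge q$, open that bundle. Otherwise, choose a uniform bundle from the block, run its probe for the block's class, and add a fresh unit exponential variate to $z$.
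4. Let $X$ be the largest value returned so far.

The cost of Select will be governed by the function
$$M(x)=\sum_{k<\ell:\ q_k>x}w_k$$
of each bundle. Note that $M(x)\le Y$.

### C. The Proposed Solution

For an integer $p\ge1$, call two types *$p$-close* if
$$|\sqrt a-\sqrt{a'}|\le\frac1{5\sqrt p}\qquad\text{and}\qquad|\sqrt b-\sqrt{b'}|\le\frac1{5\sqrt p}.$$
Section III-C builds a bundle $\mathcal B(a,b,p,m)$ whose $m$ seats may hold any actions with types $p$-close to the *reference type* $(a,b)$. Its occupants can be changed without rebuilding it.

Set
$$N=\lceil\ln^9R\rceil,\quad p_0=\lceil\ln(2N^5)\rceil,\quad T_0=Rp_0^9,\quad p(a,b)=\lceil\ln(3R(a+b))\rceil.$$
Since $p_0=O(\ln\ln R)$, every $R$ above an absolute constant satisfies
$$2p_0^9+2\le N\le R,\qquad R\,N^{-6(2p_0^9+1)}\ge4N^5.\tag{1}$$
For the finitely many other values of $R$, we run the flat BLA.

An action is *senior* if $a+b>N$, and *junior* otherwise. We keep one hierarchy for each kind, both with $\beta=2$.

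**Senior actions.** Here $n=R$. Each action has its own bundle $\mathcal B(a,b,p(a,b),1)$, built at its current type. The bundle is rebuilt when the action's type ceases to be $p$-close to the reference type.

**Junior actions.** There are fewer than $N^2$ junior types, and we take $n=2N^2$. There are two kinds of bundle, and a bundle with no seats is omitted.

- *Type bundles.* Let $\nu_\tau$ be the number of actions of type $\tau=(a,b)$. Exactly $m_\tau$ of them fill a bundle $\mathcal B(a,b,p(a,b),m_\tau)$. The others are *spare*. We maintain
$$0\le\nu_\tau-m_\tau\le2N,\tag{2}$$
and *reset* $m_\tau$ to $\max(0,\nu_\tau-N)$ whenever (2) fails.
- *Cell bundles.* Group the junior types into *cells* by the pair $(\lfloor5\sqrt{p_0a}\rfloor,\lfloor5\sqrt{p_0b}\rfloor)$. Types in the same cell are $p_0$-close. The spare actions of a cell $C$ sit in one bundle $\mathcal B(a_C,b_C,p_0,m_C)$, where $(a_C,b_C)$ is a fixed type in $C$. If $\nu_C$ counts all the actions whose types lie in $C$, then
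$$m_C=\begin{cases}2N^3&\text{during the first }T_0\text{ iterations},\\ \min(\nu_C,2N^3)&\text{afterwards.}\end{cases}\tag{3}$$
By (2), there are always enough seats.

Occupants are stored in unordered arrays with back pointers, and a seat beyond the end of its array is vacant. Each type also lists its spare actions. Moving an action therefore takes $O(1)$ time.

### D. The Proposed Solution: An Example

Select is easiest to follow when quantiles are available. Put $Q_i(y)=F_i^{-1}(e^{-y})$ for $y>0$, where $F^{-1}(u)=\inf\{x:F(x)\ge u\}$, and put $Q_i(0)=\infty$. The *quantile bundle* of action $i$ has one seat, $\ell=L+1$ and $q_k=Q_i(y_k)$. Probe $k$ returns $Q_i(y)$ with $y$ uniform on $(y_k,y_{k+1})$. Open returns $Q_i(1+E)$ with $E$ a unit exponential variate.

Take $n=R=2^{20}$ and $\beta=2$. Let one leading action have type $(900,100)$, and let all the others have type $(100,100)$.

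Class 0 comes first and has total length 1, so on average one random action is probed in its extreme tail. Next come the blocks that hold the leader alone. They have total length below 1, and the leader's floor is close to $0.9$. Every later key is below $0.7$. Select therefore makes about two probes and may open the leader's bundle. Each of the other actions still wins with exactly the right probability.

### E. The Algorithm of the Proposed Solution

**Begin Algorithm HBLA**

**Initialization:** Give every action the type $(1,1)$, and set $m_{(1,1)}=R-N$. Tabulate the Beta normalizing constants $B(a,b)$ of the junior types. Build the junior hierarchy.

**Loop**

1. Run Select on each hierarchy that contains an action. Choose the action with the larger returned value.
2. Observe the response, and increase this action's $a$ or $b$. Update its stored constant by $B(a+1,b)=B(a,b)\,a/(a+b)$, or by the symmetric formula.
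3. If the action was junior, remove it from its seat. If that seat was in a type bundle, give it to a spare action of the same type, if there is one.
4. If the action is still junior, make it a spare action of its new type. Otherwise, build its senior bundle if it has none or if closeness has failed.
5. Reset every type that violates (2), and rebuild its bundle. Rebuild every cell bundle whose size (3) has changed.

**EndLoop**

**End Algorithm HBLA**

Step 5 involves at most two types. It involves at most two cells, except at time $T_0$.

### F. Remarks

1. The HBLA never computes an action probability.
2. The constants are not optimized, and (1) requires a very large $R$. A simpler scheme treats every action as senior. The proof of Theorem 4 gives it the bound $O(T+R\ln^9R)$ for every $R\ge2$.
3. Exactness refers to the real-number model. We make no claim about rounding errors, and we report no experiments.

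## III. Proof of Exactness and Running Time

The proof has four steps. We analyze Select, show that close types have comparable densities, construct the Beta bundles, and add up the costs.

### A. The Selection Property of the Hierarchy

**Theorem 1:** Consider a hierarchy containing at least one action, and let $H=\sum_iH_i$, summed over its actions.

(a) Select returns the maximum and the maximizer of independent draws from the $F_i$.

(b) A bundle can be inserted or deleted in $O(\log^4n)$ time.

(c) Suppose that, for some $c\ge1$,
$$\sum_{\text{bundles}}M(x)\le c\,(1+H(x))\quad\text{for all }x,\tag{4}$$
and let $\mu=\max_{\text{bundles}}me^{-Y/c}$. In expectation, Select makes $O(c)$ probes, opens bundles with $O(c\mu)$ seats in all, and does $O(c+c\mu)$ other work.

**Proof:** (a) Imagine the complete experiment in which the procedure never stops early. The successive values of $z$ form a unit Poisson process. Hence the numbers of calls to the various probes are independent, and probe $k$ of each bundle is called $\mathrm{Poisson}(w_k)$ times. Every bundle is also opened.

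By Section II-A, the largest values of the actions are independent with laws $F_i$. Their maximum $X^*$ has an almost surely unique maximizer, and
$$\Pr(X^*\le x)=e^{-H(x)}.$$

Regard the floor as the key of an opening, and the block's key as the key of a probe. Operations are performed in nonincreasing order of key, and none returns a value above its key. Those skipped by Select have keys at most $X$, so Select returns $X^*$. Moreover, *every operation that Select performs has key at least $X^*$*, because the operation producing $X^*$ precedes all those with smaller keys.

(b) Keep each class in a balanced search tree with subtree sizes, and each block in an unordered array with back pointers. An update shifts each rank by at most one. So at most one other bundle crosses each of the $O(\log n)$ block boundaries of a class, and it is found in $O(\log n)$ time. Over all classes this costs $O(\log^3n)$.

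Keep the floors in a balanced tree threaded in sorted order. Finally, rebuild the arrangement of the blocks and the guide table in $O(P\log n+P^2)=O(\log^4n)$ time.

(c) *Probes.* The blocks with keys above $x$ fill an initial segment, of length $W(x)$ say. If $\nu$ bundles of class $k$ have $q_k>x$, the blocks of that class with keys above $x$ are those with $2^r\le\nu$. They hold at most $2\nu$ bundles. Thus (4) gives $W(x)\le2c(1+H(x))$.

By continuity, choose $x_j$ with $H(x_j)=j$ for $j\ge1$, and put $x_0=\infty$. On the event $x_j<X^*\le x_{j-1}$, the number of probes is at most the number of Poisson points in $[0,W(x_j)]$. This count has $L^2$ norm at most $1+W(x_j)$. By Cauchy–Schwarz, the expected number of probes is at most
$$\sum_{j\ge1}\bigl(1+2c(1+j)\bigr)e^{-(j-1)/2}=O(c).$$

*Openings.* Number the bundles so that $\kappa_1\ge\kappa_2\ge\cdots$. For $x<\kappa_j$, the left side of (4) is at least $Y_1+\dots+Y_j\ge j-1+Y_j$. Letting $x\uparrow\kappa_j$ gives
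$$H(\kappa_j)\ge(j-1+Y_j)/c-1.$$
Bundle $j$ is opened only if $X^*\le\kappa_j$. The expected number of seats opened is therefore at most
$$\sum_jm_je^{1-(j-1+Y_j)/c}=O(c\mu).$$

*Locating $z$.* For $z<P$, walk forward from the later of the previous block and the guide entry for $\lfloor Pz\rfloor/P$. Each of the $P$ boundaries is crossed at most once in this way, and only if its guide interval contains a Poisson point. That has probability at most $1/P$, so the expected number of crossings is at most 1.

For $z\ge P$, walk forward from the previous block. This costs at most $P$ crossings in all, and is needed with probability at most $\mathbb E[z_{\rm last}]/P$. By Wald's identity, $\mathbb E[z_{\rm last}]$ is one plus the expected number of probes, which is $O(c)$.

The remaining work is constant per probe or opened seat. □

### B. Stability of the Beta Posteriors

**Theorem 2:** Let $e^p\ge3(a+b)$, and let $(a',b')$ be $p$-close to $(a,b)$. Their densities $f$ and $\tilde f$ satisfy, on $(0,1)$,
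$$\tilde f\le e^5(f+e^{-p})\qquad\text{and}\qquad f\le e^5(\tilde f+e^{-p}).$$

**Proof:** Put $s=a'-a$ and $t=b'-b$. Closeness gives $|s|\le3\sqrt a/(5\sqrt p)$, so $s^2\le a/(2p)$. As $s$ is an integer, $p|s|\le ps^2\le a/2$. Likewise $t^2\le b/(2p)$ and $p|t|\le b/2$.

In particular $a'+b'\le\frac32(a+b)$. So both $\frac32(a+b)$ and $\frac32(a'+b')$ are at most $e^p$. The argument below uses only this fact and closeness, and is therefore symmetric in the two types.

For $0\le\lambda\le p$, let $\varphi(\lambda)=\ln B(a+\lambda s,b+\lambda t)$. The trigamma function satisfies $0<\psi'(u)\le u^{-1}+u^{-2}\le3/u$ for $u\ge1/2$. Hence
$$\varphi''(\lambda)\le s^2\psi'(a+\lambda s)+t^2\psi'(b+\lambda t)\le\frac{6s^2}a+\frac{6t^2}b\le\frac6p.$$
The error formula for linear interpolation at $0$ and $1$ gives
$$D:=\varphi(p)-p\varphi(1)+(p-1)\varphi(0)\le\frac{p(p-1)}2\cdot\frac6p\le3p.$$

Now $\tilde f^{\,p}f^{1-p}$ equals $e^D$ times the density of $\mathrm{Beta}(a+ps,b+pt)$. A Beta density with positive integer parameters $u,v$ is $u+v-1$ times a binomial probability, and so is at most $u+v-1$. Here this is at most $\frac32(a+b)\le e^p$. Consequently $\tilde f\le e^4f^{1-1/p}$.

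Finally, $f^{1-1/p}\le e\max(f,e^{-p})$, which proves the claim. □

### C. Construction of the Beta Bundles

**Theorem 3:** Let $\beta=2$ and $e^p\ge3(a+b)$, and suppose that the Beta normalizing constants of the reference type and the occupants are stored. In $O(p^2+\log n)$ time one can build a bundle $\mathcal B(a,b,p,m)$ with the following properties.

(a) It is valid for any occupants whose types are $p$-close to $(a,b)$.

(b) A probe takes $O(1)$ expected time, and an opening takes $O(m)$ expected time.

(c) Its mass satisfies $\min(m/2,n)\le Y\le m$.

(d) If $\tilde S$ is the tail function of any type $p$-close to $(a,b)$, then
$$M(x)\le\frac1n+Am\bigl(\tilde S(x)+e^{-p}\bigr),\qquad A=12e^{10}.\tag{5}$$

**Proof:** *A step function above the densities.* Let $f$ and $S$ be the density and tail of the reference type. Put $\varepsilon=e^{-p}$, and consider the $O(p)$ heights $h_j=2^j\varepsilon<e^p$, $j\ge0$.

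The density is monotone on each side of its mode $(a-1)/(a+b-2)$, and is constant if $a=b=1$. So $O(p)$ bisection steps find an interval $I_j\subseteq[0,1]$ that contains $\{f>h_j\}$ and exceeds it in length by at most $e^{-3p}$. Define
$$g_0=\varepsilon+\sum_jh_j\mathbf 1_{I_j},\qquad g=e^5(g_0+\varepsilon).$$

With the exact level sets in place of the $I_j$, the function $g_0$ would lie between $f$ and $2f+\varepsilon$. Enlarging the sets adds at most $2e^pe^{-3p}\le\varepsilon$ to its integral. Thus $g_0\ge f$ and $\int_x^1g_0\le2S(x)+2\varepsilon$. By Theorem 2, every $p$-close type satisfies
$$\tilde f\le g,\qquad\int_x^1g\le3e^{10}\bigl(\tilde S(x)+\varepsilon\bigr).\tag{6}$$

*The keys.* For $0\le u\le1$, define $G(u)$ by $\int_{G(u)}^12g=u$. This is possible because $g>0$ and $\int_0^1g\ge1$. Let $\ell\le2L+1$ be the largest index with $y_\ell\le m$, and put $q_k=G(y_k/m)$. This gives (c), and also $\kappa\ge G(1)$.

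Build alias tables over the constant pieces of $g$, for sampling proportionally to $g$ on each $[q_{k+1},q_k]$ and on $[G(1),1]$. There are $O(p+\log n)$ pieces in all, so the construction takes the stated time.

*The probes.* Probe $k$ chooses a uniform seat and returns nothing if it is vacant. If it holds action $i$, with density $f_i$, the probe draws $x$ proportionally to $g$ on $[q_{k+1},q_k]$. It returns $(i,x)$ if two independent tests succeed.

- The first test succeeds with probability $f_i(x)/g(x)$.
- The second draws $J$ with $\Pr(J=j)=2^{-j-1}$, $j\ge0$, and requires $J$ independent trials all to succeed. A trial draws $x'$ with density $2g$ on $[G(1),1]$. It fails if $x'\le x$, and otherwise succeeds with probability $f_i(x')/g(x')$.

Since $x\ge G(1)$, a trial succeeds with probability $2S_i(x)$. The second test therefore succeeds with probability
$$\sum_{j\ge0}2^{-j-1}(2S_i(x))^j=\frac1{2F_i(x)}.$$

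When probe $k$ is called $\mathrm{Poisson}(w_k)$ times for each $k$, the proposals to the different seats form independent Poisson processes of intensity $2g$ on $(\kappa,1)$. After the tests, action $i$ has intensity $f_i/F_i$, whose integral over $(x,1)$ is $H_i(x)$. These are the required upper processes. As $\mathbb EJ=1$, a probe takes $O(1)$ expected time.

*Opening.* For each occupant, draw Beta variates until one is at most $\kappa$. Since $S_i(\kappa)\le\int_{G(1)}^1g=1/2$, this takes at most two draws on average. We have proved (a) and (b).

*The bound on $M$.* It suffices to consider $x\in[0,1]$ with $M(x)>0$. Let $k<\ell$ be the largest index with $q_k>x$. If $k=0$, then $M(x)=y_1\le1/n$. Otherwise $M(x)=2y_k\le4m\int_x^1g$. Now (6) gives (d). □

### D. The Running Time of the HBLA

**Theorem 4:** For every $R\ge2$ and every Environment with binary responses, including one that adapts to past actions and responses, the HBLA and the BLA with uniform priors generate action–response sequences with the same law. The expected time taken by the first $T$ iterations of the HBLA, including initialization, is at most $C(R+T)$, where $C$ is an absolute constant.

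**Proof:** We may assume (1). Every action always occupies exactly one seat, in a bundle valid for its type. By Theorems 1(a) and 3, Step 1 chooses the maximizer of fresh independent posterior draws. This proves exactness.

*Cost of selection.* We verify (4), with an absolute constant $c$, after every possible history. In each hierarchy the terms $1/n$ in (5) sum to at most 1, and we omit them below.

Senior bundles and type bundles have no vacant seats, and they have $e^{-p}\le1/R$. Apply (5) with the tail of each occupant and average over the occupants. These bundles then contribute at most $A(H(x)+1)$ to the left side of (4) in their respective hierarchies.

The cell bundles have at most $2N^5\le e^{p_0}$ seats in all. After time $T_0$, cell $C$ contains at least $m_C$ actions, all of them $p_0$-close to its reference type. Averaging (5) over $m_C$ of these actions shows that the cell bundles also contribute at most $A(H(x)+1)$.

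Up to time $T_0$, we treat the cell bundles in two cases. It suffices to consider $0<x<1$.

- Suppose $1-x<N^{-6}$. A junior density is at most $N$, so each reference tail is at most $N^{-5}$. By (5), the contribution is at most $3A$.
- Suppose $1-x\ge N^{-6}$. At least $R/2$ actions have been chosen at most $2p_0^9$ times, and they are junior by (1). Since $\mathrm{Beta}(a,b)$ stochastically dominates $\mathrm{Beta}(1,b)$, each has $S_i(x)\ge(1-x)^{2p_0^9+1}$. So (1) gives $H(x)\ge2N^5$, which is at least the total mass of the cell bundles.

This proves (4).

Next we bound $\mu$. If $Y\ge m/2$, then $me^{-Y/c}\le2c$. Otherwise the bundle is junior, with $Y\ge2N^2$ and $m\le\max(R,2N^3)$. As $N\ge\ln^9R$, again $me^{-Y/c}=O(1)$. By Theorems 1(c) and 3(b), Step 1 takes $O(1)$ expected time, conditionally on any history.

*Cost of the senior bundles.* Consider an action that is senior at time $T$, with $a+b=v$ at that time. All its bundles have $p\le\bar p=O(\ln R+\ln v)$. Between consecutive builds, $\sqrt a+\sqrt b$ grows by more than $1/(5\sqrt{\bar p})$. There are therefore $O(\sqrt{v\bar p})$ builds, each costing $O(\bar p^{\,4})$ with its deletion and insertion. The total is
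$$O(\sqrt v\,\bar p^{\,9/2})=O(v+\bar p^{\,9})=O(v+\ln^9R).$$
This is $O(v)$ because $v>N$. The values of $a+b$ over all actions sum to $T+2R$.

*Cost of the type bundles.* A reset moves $O(N)$ actions and rebuilds one bundle. It costs $O(N+\ln^2R+\ln^4N)=O(N)$. After initialization or a reset, a type must see at least $N$ arrivals or departures before (2) fails again. Each iteration causes at most one arrival and one departure, so resets cost $O(T)$ in all.

*Cost of the cell bundles.* None is rebuilt before time $T_0$. Rebuilding all of them at that time costs $O(N^2p_0^4)=O(R)$. Afterwards, a rebuild costs $O(p_0^4)$, and occurs only when an action enters or leaves the cell.

Both cell coordinates of an action are nondecreasing. An action with $a+b=v_i$ at time $T$ has thus changed cell $O(\sqrt{p_0v_i})$ times, counting its promotion to senior. For $T\ge T_0=Rp_0^9$, Cauchy–Schwarz bounds the total cost by
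$$O\Bigl(p_0^{9/2}\sum_i\sqrt{v_i}\Bigr)=O\Bigl(\sqrt{Rp_0^9\,(T+2R)}\Bigr)=O(T).$$

Initialization costs $O(R+N^2p_0^4)=O(R)$, and all other work is $O(1)$ per iteration. □

Every statistical guarantee for the BLA now holds for the HBLA. For instance, consider a stationary Environment with reward probabilities $d_i\in(0,1)$ and a unique largest one, $d^*$. By [4], the expected regret is at most
$$(1+o(1))\sum_{i:\,d_i<d^*}\frac{d^*-d_i}{\mathrm{KL}(d_i,d^*)}\,\ln T,$$
where $\mathrm{KL}$ is the Bernoulli relative entropy.

## IV. Results for Arbitrary Distributions

Suppose now that action $i$ has an arbitrary sequence of continuous distributions $F_{i,0},F_{i,1},\ldots$, and uses $F_{i,s}$ after being chosen $s$ times. In each iteration, the action with the largest fresh independent draw is chosen.

A *simulator* must reproduce the law of the chosen actions. It learns about the distributions only through *queries*, each of which evaluates one distribution function or quantile function at one point, in unit time.

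### A. The Upper Bound

**Theorem 5:** For $T\ge R\ge16$, there is an exact simulator that, in expectation, takes $O(T\log^4R)$ time and makes $O(T\log R/\log\log R)$ queries. The same holds if each new distribution is chosen adaptively, as when a posterior is updated.

**Proof:** Use one hierarchy with $n=R$ and the quantile bundles of Section II-D. For $y>0$, we have $Q_i(y)>x$ exactly when $y<H_i(x)$. Continuity also gives $H_i(Q_i(1))=1$.

Thus $Q_i$ maps a unit Poisson process on $(0,1)$ to the upper process for the floor $\kappa=Q_i(1)$. For $x\le\kappa$,
$$\Pr(Q_i(1+E)\le x)=e^{1-H_i(x)}=F_i(x)/F_i(\kappa),$$
so the bundles are valid.

The same equivalence gives $M(x)\le y_1+\beta H_i(x)$. Hence (4) holds with $c=\beta$, and $\mu\le1$. A selection makes $O(\beta)$ queries on average. Building a bundle and placing it in the hierarchy takes $L+1$ queries and $O(\log^4R)$ time, and this is done $R+T$ times. Take $\beta=\lceil\sqrt{\ln R}\,\rceil$. □

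### B. The Matching Lower Bound

**Theorem 6:** Let $R$ be sufficiently large and $T\ge R$. Suppose that, for every family $(F_{i,s})$, a simulator reproduces the law of the first $T$ actions to within $1/10$ in total variation. Then, on some family, it makes $\Omega(T\log R/\log\log R)$ queries in expectation.

**Proof:** We construct one family and many perturbations of it. Each perturbation changes the law substantially, while a query can detect at most one of them.

Let $K$ be the largest integer with $(80K)^K\le R/12$, so that $K\sim\ln R/\ln\ln R$. Put $B=80K$ and $\epsilon=1/(20K)$. Set $t_0=1$, $t_k=\epsilon B^{-k}$ for $1\le k\le K$, and $t_{K+1}=0$.

*The base family.* Action 0 serves as a clock. After $u$ wins it is at *level* $u$, and is uniform on $(-u,-u+\frac12)$. Call the interval $(-v+\frac12,-v+1)$ *slot* $v$. A value in slot $v$ beats the clock at level $u$ exactly when $v\le u$.

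For $1\le i\le R-1$, call $F_{i,s}$ *job* $j=i+s(R-1)$. A job is *finished* once it has won. Job $j$ is a mixture whose component $k$, for $0\le k\le K$, has weight $t_k-t_{k+1}$ and is uniform on slot $j-B^k+1$. At level $j-d$, its draw beats the clock with probability
$$h(d)=\begin{cases}1,&d\le0,\\ t_k,&B^{k-1}\le d<B^k,\quad1\le k\le K,\\ 0,&d\ge B^K.\end{cases}$$
In particular, $\sum_{d\ge1}h(d)\le\epsilon K=1/20$.

By induction, all jobs below $u$ are finished when level $u$ begins, and the clock cannot leave that level until job $u$ is finished. (We regard job 0 as finished.) In each iteration at level $u$, with probability at least $19/20$ no job above $u$ beats the clock. Two such iterations suffice to end the level. So a level lasts at most $40/19$ iterations on average.

Fix $j$ with $B^K\le j\le T/3$, and let $A_j$ be the event that job $j$ wins at a level below $j$. Those levels contain $j$ wins of the clock and at most $j+B^K$ wins of jobs. Hence $A_j$ is determined by the first $T$ actions. In the base family,
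$$\Pr(A_j)\le\frac{40}{19}\sum_{d\ge1}h(d)<0.11.$$

*The perturbations.* For $1\le k<K$, perturbation $(j,k)$ moves component $k$ of job $j$ to slot $j-B^{k+1}+2$. This preserves the order of the components. The distribution function changes only on the interval spanned by the old and new slots, and the quantile function only on $(1-t_k,1-t_{k+1}]$. For different $k$ these sets are disjoint. So any query distinguishes at most one perturbation from the base family.

In the perturbed family, $A_j$ is still determined by the first $T$ actions. Consider the levels $u=j-d$ with $B^k\le d\le B^{k+1}-2$. There are at least $B^{k+1}/2$ of them. At each, job $j$ is in use or finished, because its predecessor $j-R+1$, if there is one, is below $u$.

Take the first iteration at level $u$ that begins with job $u$ finished. If job $j$ is unfinished, it beats the clock with probability $t_k$. Independently, no other job does so with probability at least $19/20$. It therefore wins with conditional probability at least $t_k/2$. In the perturbed family, then,
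$$\Pr(A_j)\ge1-\exp(-t_kB^{k+1}/4)=1-e^{-1}>0.63.$$

*Counting queries.* Run the simulator with the same internal randomness on the base family and on one perturbation. The outputs agree unless the base run makes a query that distinguishes the two. Such a query must thus occur with probability at least $0.63-0.11-0.2=0.32$.

There are at least $T/4$ choices of $j$ and $K-1$ choices of $k$. The expected number of queries on the base family is therefore at least $0.08\,(K-1)T$. □

## V. Conclusions

With binary responses and uniform priors, the BLA can be run exactly in $O(R+T)$ expected time in the real-number model. Scaling it to many actions thus requires no change to its decisions. For arbitrary continuous distributions given as black boxes, the optimal number of queries per iteration over $T\ge R$ iterations is $\Theta(\log R/\log\log R)$. A constant cost must therefore use some structure of the posteriors, such as the stability in Theorem 2.

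It remains open whether the constant bound can hold in every iteration without amortization, and on a machine with finite words. Correlated posteriors are also outside the present method, which relies on the independence of the draws.
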